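# Range-based estimation of correlation from many portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the high-low ranges of $K$ portfolios, all recorded over one fixed interval, reveal about the covariance matrix of two assets. The overall scale is never identified, even if every portfolio is observed. Everything else, including the correlation, is recovered at rate $\sqrt K$ by an explicit statistic with a stable Gaussian limit, and no estimator converges faster. The proofs rest on an exact law for the extremes of a planar Brownian bridge in any number of directions: in suitable conformal coordinates, the gaps between successive extremes are Dirichlet distributed.

## 1 Introduction

Correlations between asset returns govern hedging and portfolio choice, and highs and lows are a traditional way to sharpen estimates of second moments (Feller, 1951; Parkinson, 1980). Christensen and Podolskij (2007), henceforth CP, show that summing squared intraday ranges estimates the integrated variance with a variance factor of about $0.4$, against $2$ for realized variance. In closing, they point to polarization as the route to two assets.

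That route is taken by Brunetti and Lildholdt (2001), Brandt and Diebold (2006) and Bannouh, van Dijk and Martens (2009). They add the range of a portfolio to those of the two assets. Rogers and Zhou (2008) use the open, high, low and close of the assets alone. Each of these methods improves on returns by a constant factor, and none is consistent on a single interval.

There is a choice hidden in polarization. A squared return is a quadratic form in the portfolio weights, so three portfolios determine all others. A squared range is not, and every further portfolio is a new observation. How much do $K$ portfolios reveal as $K$ grows? Neighboring ranges are almost perfectly correlated, so one might expect the information to level off. This is true of the scale of the covariance matrix and false of everything else.

Let $\delta=\pi/K$ and $u_k=(\cos k\delta,\sin k\delta)'$, and let $s_k$ be the range of $u_k'p$, where $p$ is the bivariate log-price. Our estimator is

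$$\hat V=\frac8{K^2}\sum_{k=1}^K(4u_ku_k'-I)\ln\frac{\bar s}{D_k},\qquad D_k=s_{k-1}+s_{k+1}-2s_k\cos\delta,\tag{1.1}$$

with $\bar s=\max_ks_k$. It targets the covariance matrix normalized to determinant one.

We make four contributions. First, we find the exact joint law, up to scale, of the extremes of a planar Brownian bridge in arbitrarily many directions. Second, we prove a central limit theorem (CLT) for $\hat V$. Third, we determine what ranges identify, for any number of assets. Fourth, we show that the rate $\sqrt K$ is optimal.

Section 2 sets out the model and the results, and Section 3 concludes. All proofs are in the Appendix.

## 2 A bivariate semimartingale framework

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, let

$$p_t=p_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s,\tag{2.1}$$

where $W$ is a standard planar Brownian motion, $\mu$ is predictable and locally bounded, and the $2\times2$ matrix $\sigma$ is adapted, càdlàg and invertible. With $\Sigma_t=\sigma_t\sigma_t'$, we call $V_t=\Sigma_t/\sqrt{\det\Sigma_t}$ the *shape*. It determines the correlation, the variance ratio and both betas.

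The range of portfolio $u$ is $s(u)=\sup_{0\le t,t'\le1}u'(p_t-p_{t'})$. It depends on the path only through its convex hull.

### 2.1 The distribution of extremes in several directions

Majumdar, Comtet and Randon-Furling (2010) survey the Brownian convex hull. The explicit joint laws known to us involve two portfolios, as in Goldman (1996). We need arbitrarily many.

Identify $\mathbb R^2$ with $\mathbb C$, and let $X$ be a standard planar Brownian bridge from $0$ to $0$ on $[0,1]$. Fix $N\ge3$ directions $e_j=e^{i\theta_j}$ with $\theta_1<\dots<\theta_{N+1}=\theta_1+2\pi$, such that

$$\alpha_j=(\theta_{j+1}-\theta_j)/\pi\in(0,1).$$

Indices are cyclic, and $\sum_j\alpha_j=2$. The high $h_j=\max_t\langle e_j,X_t\rangle$ is almost surely attained at a single point $x_j$. The polygon

$$P=\{x:\langle e_j,x\rangle<h_j\text{ for all }j\}$$

circumscribes the path, and it has one vertex $v_j$ between $x_j$ and $x_{j+1}$.

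Let $\Psi$ map the unit disc conformally onto $P$, with $\Psi(0)=0$ and $\Psi'(0)>0$. Put $z_j=\Psi^{-1}(x_j)$ and $w_j=\Psi^{-1}(v_j)$, and write $\omega$ for these $2N$ points modulo a common rotation. Define

$$r_j=\frac{\prod_k|w_j-z_k|}{\prod_{k\ne j}|w_j-w_k|},\qquad M_j=\frac{r_j}{r_1+\dots+r_N}.$$

**Theorem 1.** *The vector $M$ has the Dirichlet distribution with parameters $(\alpha_1,\dots,\alpha_N)$. The conditional law of $\omega$ given $M$ does not depend on $\alpha$.*

### 2.2 Asymptotic distribution theory

Since $u_{k-1}+u_{k+1}=2u_k\cos\delta$, we have

$$D_k=s(u_{k-1})+s(u_{k+1})-s(u_{k-1}+u_{k+1}).$$

Thus $D_k$ is the range saved by merging two nearly identical portfolios. It is exponentially small in $K$, and the information lies in its exponent. We deduce from Theorem 1 that $(8/K)\ln(\bar s/D_k)$ is nearly exponentially distributed with mean $u_k'Vu_k$. This mean is a quadratic form, and (1.1) polarizes it.

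**Assumption (S).** *$\sigma_t=\varsigma_tV^{1/2}$, where $V$ is constant and positive definite with $\det V=1$, and the scalar process $\varsigma$ and its left limits are strictly positive.*

The common volatility $\varsigma$ may jump, be rough and depend on $W$.

**Theorem 2.** *Under (S), as $K\to\infty$,*

$$\sqrt K(\hat V-V)\xrightarrow{d_s}\sqrt{\frac5{3\pi}}\int_0^\pi(u_\vartheta'Vu_\vartheta)(4u_\vartheta u_\vartheta'-I)\,dB_\vartheta,\tag{2.2}$$

*where $u_\vartheta=(\cos\vartheta,\sin\vartheta)'$, $B$ is a standard Brownian motion independent of $\mathcal F$, and $d_s$ denotes stable convergence in law.*

**Remark 1.** Substituting $\hat V$ for $V$ makes the limit feasible. Suppose the assets have equal variances and correlation $\rho$, and let $\hat\rho=\hat V_{12}/(\hat V_{11}\hat V_{22})^{1/2}$. The delta method gives

$$\sqrt K(\hat\rho-\rho)\xrightarrow{d}N\big(0,\tfrac56(4-3\rho^2+\rho^4)\big).$$

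At $\rho=0$, the $K$ ranges from one interval are asymptotically as accurate as $0.3K$ independent return vectors.

### 2.3 Identification and the optimal rate

The next result holds for any number $d$ of assets.

**Theorem 3.** *Let $p=\Sigma^{1/2}W$ in $\mathbb R^d$, and suppose $s(u)$ is observed for every $u\in\mathbb R^d$. The laws of the observation under two positive definite matrices are equivalent if the matrices are proportional, and mutually singular otherwise.*

Consistent estimation of variance from ranges therefore requires a growing number of intervals, as in CP. Consistent estimation of correlation does not.

For the lower bound we allow more data than (1.1) uses.

**Theorem 4.** *Let $p=V^{1/2}W$, with $V$ in a nonempty open set $\mathcal V$ of $2\times2$ shapes. For every $C_0>0$,*

$$\liminf_{K\to\infty}\ \inf_{\tilde V}\ \sup_{V\in\mathcal V}\ \mathbb P_V\big(\sqrt K\|\tilde V-V\|>C_0\big)>0.$$

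*The infimum is over all estimators based on the $2K$ price vectors at which the $K$ portfolios attain their highs and lows.*

### 2.4 Time-varying correlation and discrete data

Without (S), one short interval recovers the spot shape. We set $\hat V=I$ if some $D_k$ vanishes.

**Theorem 5.** *In (2.1), fix $t$. Assume that $\mu$ is bounded and that $\mathbb E\|\sigma_{t+s}-\sigma_t\|^2\le Cs^{2\gamma}$ for some $\gamma>0$. Compute $\hat V$ from $m+1$ equidistant observations spanning $[t,t+\Delta]$. If $K\to\infty$, $\Delta\to0$ and*

$$K\ln K=o\big(\ln\min(m,1/\Delta)\big),$$

*then $\sqrt K(\hat V-V_t)$ converges $\mathcal F_t$-stably to the limit in (2.2), with $V_t$ in place of $V$.*

**Remark 2.** Some logarithmic restriction in $m$ is unavoidable for (1.1). The hull of an $m$-step planar Gaussian walk has $2\sum_{i\le m}1/i$ edges on average (Baxter, 1961), and each edge makes at most two of the $D_k$ positive. Our results measure the information in ranges. We do not claim that $\hat V$ is competitive at realistic tick counts, and we report no simulations.

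## 3 Conclusions and open problems

As portfolios are added, the ranges from a single interval never identify the level of volatility, but they identify its shape at the optimal rate $\sqrt K$. The information sits in the small amounts by which the triangle inequality for the range is strict.

We have not determined the best asymptotic variance. It would also be useful to find the optimal rate for all combinations of $K$, $m$ and the number of intervals, particularly under microstructure noise.

## A Appendix

Constants $c,C$ may depend on $V$, but not on $N$, $K$ or the running indices. We write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm.

### A.1 Proof of Theorem 1

We need two lemmas.

**Lemma 1.** *In $\mathbb R^d$, the convex hulls of standard Brownian motions from $0$ and of standard bridges from $0$ to $0$, of any durations, have equivalent laws.*

**Proof.** Let $Z,Z'$ be two such processes, with durations $T,T'$. Brownian motion enters every open orthant immediately. Hence, for each fixed $t\in[0,T]$, the point $Z_t$ is almost surely interior to the hull. (Use time reversal at $T$, and local absolute continuity for bridges.)

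The times at which $Z$ lies on the boundary thus form a compact null subset of $(0,T)$ with no rational point. Cover it by finitely many disjoint closed intervals in $(0,T)$, with rational endpoints and total length below $T'$. The pieces of $Z$ over these intervals have the same hull as $Z$.

Suppose the hull of $Z$ lies in a set $\mathcal A$ with positive probability. There are countably many covers. So for one deterministic family of intervals, with positive probability, the hull of the pieces lies in $\mathcal A$ and has $0$ and all endpoints of the pieces in its interior.

Place disjoint intervals of the same lengths in $(0,T')$. The pieces of $Z'$ over them have an equivalent law: in both cases the endpoints have a positive joint density, and given the endpoints the pieces are independent bridges. The same event therefore has positive probability for $Z'$. On that event, the rest of $Z'$ stays inside the hull of the pieces with positive conditional probability. ∎

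The planar Brownian hull has a $C^1$ boundary (Cranston, Hsu and March, 1989). By Lemma 1, so does the hull of $X$. Thus $x=(x_1,\dots,x_N)$ lies almost surely in the open set

$$\mathcal X=\{x:\langle e_k,x_k\rangle>\max(0,\langle e_k,x_j\rangle)\text{ for all }j\ne k\}.$$

Define the $\sigma$-finite measure

$$\nu=\int_0^\infty\text{Law}(\text{bridge of duration }t)\,\frac{dt}{2\pi t},$$

as in Lawler and Werner (2004). Sums over orderings like the one below appear for Brownian excursions in Friedrich and Werner (2003).

**Lemma 2.** *Under $\nu$, the Lebesgue density of $x$ on $\mathcal X$ is*

$$\frac1{2\pi^{N+1}}\prod_{k=1}^N|\Psi'(z_k)|^{-2}\sum_{(k_1,\dots,k_N)}\ \prod_{i=1}^{N-1}|z_{k_i}-z_{k_{i+1}}|^{-2},\tag{A.1}$$

*where the sum is over permutations. The formula also holds for two directions, when $P$ is a wedge.*

**Proof.** For $l\in(0,\infty)^N$, let $y_k$ be the point where the path first meets the line $\langle e_k,\cdot\rangle=l_k$. For continuous $F$ with compact support in $\mathcal X$,

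$$\nu[F(x)]=\lim_{\epsilon\downarrow0}\epsilon^{-N}\int\nu\big[F(y);\ l_k\le h_k<l_k+\epsilon\text{ for all }k\big]\,dl.$$

Indeed, $y\to x$ because the maximizers are unique. Dominated convergence applies because $h_1$ is confined to a compact subset of $(0,\infty)$, an event of finite $\nu$-measure.

Split the event according to the order $k_1,\dots,k_N$ in which the lines are met. Let $P_i$ be the polygon with levels $l_k+\epsilon$ for $k\in\{k_1,\dots,k_i\}$, and $l_k$ otherwise. By the strong Markov property, the density of $y$ in arc length is a product of three kinds of factors:

- the Poisson kernel of $P_0$ from $0$ to $y_{k_1}$;
- for $1\le i<N$, the Poisson kernel of $P_i$ from $y_{k_i}$ to $y_{k_{i+1}}$;
- the Green function of $P_N$ from $y_{k_N}$ to $0$.

In each of the last $N$ factors, the starting point is at distance $\epsilon$ from an open side. In the disc, the Poisson kernel is $(1-|z|^2)/(2\pi|z-z'|^2)$ and the Green function at $0$ is $-\pi^{-1}\ln|z|$. The factors are therefore asymptotic to

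$$\frac1{2\pi|\Psi'(z_{k_1})|},\qquad\frac{\epsilon}{\pi|\Psi'(z_{k_i})\Psi'(z_{k_{i+1}})|\,|z_{k_i}-z_{k_{i+1}}|^2},\qquad\frac\epsilon{\pi|\Psi'(z_{k_N})|}.$$

This holds uniformly on the support of $F$, since the Riemann maps extend by reflection across open sides and vary continuously with the polygon. Finally, $dl_k$ times arc length is planar Lebesgue measure. ∎

The rest of the proof has three parts. Write $\Psi'(0)=e^\ell$, $z_k=e^{i\psi_k}$ and $w_k=e^{i\phi_k}$, where $\psi_k\in I_k=(\phi_{k-1},\phi_k)$ and $\phi_0=\phi_N-2\pi$. The Schwarz–Christoffel formula gives

$$\Psi'(z)=e^\ell\prod_j(1-z/w_j)^{-\alpha_j},\qquad\tfrac12\sum_j\alpha_j\phi_j\equiv\theta_1+\pi\pmod{2\pi}.\tag{A.2}$$

The second relation says that $\arg(z\Psi'(z))=\theta_1$ on $I_1$. Every ordered choice of the $w_j$ yields a convex polygon. So $(\ell,\phi_2-\phi_1,\dots,\phi_N-\phi_1)\mapsto h$ is a smooth bijection onto the set of positive $h$ for which $P$ has $N$ sides.

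**Part I: a change of variables.** Fix $\phi$, and put $\tau=\frac12\sum_k(\phi_k-\psi_k)\in(0,\pi)$. Then

$$\prod_k\frac{\sin\frac12(t-\psi_k)}{\sin\frac12(t-\phi_k)}=\cos\tau+\frac12\sum_jr_j\cot\frac{t-\phi_j}2,\qquad\sum_jr_j=2\sin\tau.$$

Both identities follow by partial fractions. The product is rational in $e^{it}$, has residues $r_j$, and tends to $e^{\mp i\tau}$ as $t\to\pm i\infty$.

Conversely, take any $\tau\in(0,\pi)$ and any $M$ in the open simplex, and set $r_j=2M_j\sin\tau$. The right-hand side then decreases from $+\infty$ to $-\infty$ on each $I_k$, and has one simple zero there. The product built from these zeros is a positive multiple of it, and both have modulus one at $i\infty$.

Hence $\psi\mapsto(\tau,M)$ is a diffeomorphism from $\prod_kI_k$ onto the product of $(0,\pi)$ and the open simplex. This is a circular form of the substitution in Anderson (1991); see also Forrester and Rains (2006). With $Q=\prod_j\prod_{k\ne j}|w_j-w_k|^{\alpha_j}$, (A.2) gives

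$$\prod_k|\Psi'(z_k)|^{-1}=e^{-N\ell}Q\cdot4\sin^2\tau\prod_jM_j^{\alpha_j}.\tag{A.3}$$

**Part II: the Jacobian.** Let dots denote a variation of $(\ell,\phi)$ that respects (A.2). The function $f=\dot\Psi/(z\Psi')$ is holomorphic in the disc, with $f(0)=\dot\ell$.

Near $w_j$ we have $\Psi=v_j+(1-z/w_j)^{1-\alpha_j}g_j$, where $g_j$ is holomorphic, nonzero and smooth in the parameters. So $f$ is continuous on the closed disc, and $f(w_j)=-i\dot\phi_j$. On $I_k$, differentiating $\operatorname{Re}(e^{-i\theta_k}\Psi)=h_k$ gives $\operatorname{Re}f=\dot h_k/|\Psi'|$. Schwarz's integral formula now yields

$$\dot\ell=\sum_k\frac{\dot h_k}{2\pi}\int_{I_k}\frac{d\psi}{|\Psi'(e^{i\psi})|},\qquad\dot\phi_j=\sum_k\frac{\dot h_k}{2\pi}\int_{I_k}\cot\frac{\psi-\phi_j}2\,\frac{d\psi}{|\Psi'(e^{i\psi})|}.$$

The integrals converge absolutely, because $1/|\Psi'|$ vanishes to order $\alpha_j$ at $w_j$. These formulas invert the differential of the map to $h$.

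By multilinearity, the determinant of this inverse is

$$(2\pi)^{-N}\int_{\prod I_k}\det A(\psi)\prod_k|\Psi'(z_k)|^{-1}d\psi,$$

where $A_{1k}=1$ and $A_{jk}=\cot\frac{\psi_k-\phi_j}2-\cot\frac{\psi_k-\phi_1}2$ for $j\ge2$. But $A$ is exactly the Jacobian matrix of $\psi\mapsto\big(-2\tau,(2\ln(M_j/M_1))_{j\ge2}\big)$. By Part I its determinant has constant sign. Using (A.3) and Dirichlet's integral,

$$\begin{aligned}\left|\det\frac{\partial(\ell,(\phi_j-\phi_1)_{j\ge2})}{\partial h}\right|&=\pi^{-N}e^{-N\ell}Q\int_0^\pi4\sin^2\tau\,d\tau\int\prod_jM_j^{\alpha_j-1}dM\\&=2\pi^{1-N}e^{-N\ell}Q\prod_j\Gamma(\alpha_j).\end{aligned}\tag{A.4}$$

**Part III: the law of $\omega$.** We have $dx=dh\prod_k|\Psi'(z_k)|\,d\psi_k$. When (A.1), (A.3) and (A.4) are combined, the factor $e^{-N\ell}Q$ cancels. By scaling, the law of $(\ell,\omega)$ under $\nu$ is $\pi^{-1}d\ell$ times the law of $\omega$ for $X$. The latter therefore has density

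$$F_N(\omega)\prod_j\frac{M_j^{\alpha_j}}{\Gamma(\alpha_j)},$$

where $F_N$ does not depend on $\alpha$. This factorization proves the second assertion.

The density integrates to one for every admissible $\alpha'$. Hence

$$\mathbb E\prod_jM_j^{\alpha_j'-\alpha_j}=\prod_j\frac{\Gamma(\alpha_j')}{\Gamma(\alpha_j)}.$$

So the moment generating function of $(\ln(M_j/M_1))_{j\ge2}$ agrees near zero with its Dirichlet counterpart. ∎

### A.2 Proof of Theorem 2

We first relate $M_j$ to the lengths $a_j=|v_j-x_j|$ and $b_j=|x_{j+1}-v_j|$. We call these two segments the *legs* at $v_j$. Let $R=2\max_t|X_t|$.

**Lemma 3.** *For two directions at angle $\pi\alpha\le\pi/2$, the leg lengths satisfy, uniformly in $\alpha$,*

$$\mathbb E\ln(ab)=-1/\alpha+O(1),\qquad\mathbb E|\ln(a/b)|\le C,\qquad\mathbb P(|\ln a|+|\ln b|>s)\le Ce^{-c\alpha s}.$$

**Proof.** Let $v$ be the apex of the wedge. A power map onto the upper half-plane sends $v$ to $0$, the origin to some $e^{i\chi}$, and the two extremes to $A$ and $-A'$, where

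$$A=(a/|v|)^{1/(1-\alpha)},\qquad A'=(b/|v|)^{1/(1-\alpha)}.$$

We have $dh_1dh_2\propto|v|\,d|v|\,d\chi$ and $dA/da\propto A^\alpha/|v|$. Writing the kernels of Lemma 2 in the half-plane, we obtain a measure proportional to

$$\frac{d|v|}{|v|}\,\frac{(AA')^\alpha\,dA\,dA'}{(A+A')^2}\,\frac{\sin^2\chi\,d\chi}{|A-e^{i\chi}|^2|A'+e^{i\chi}|^2}.$$

Integrate over $\chi$ using $\sin\chi/|A-e^{i\chi}|^2=\sum_{n\ge1}A^{n-1}\sin n\chi$ for $|A|<1$, and inversion for $|A|>1$. The density of $(y,t)=(AA',A/A')$ is then proportional to $y^{\alpha-1}(1+t)^{-2}g(y,t)$, where

$$g(y,t)=\frac1{\max(1+y,\ y+yt,\ y+y/t)}\quad(y\le1),\qquad g(y,t)=y^{-2}g(1/y,t).$$

Direct integration gives $\int_0^\infty(1+t)^{-2}g(y,t)\,dt=(1+y)^{-2}$. So $y$ is distributed as a ratio of independent gamma variables with shapes $\alpha$ and $2-\alpha$, and $t$ has density at most $2/(1+t)^2$.

Finally, $h_1\le|v|\le R$ and $\mathbb P(h_1<s)\le2s^2$, so $\ln|v|$ has exponential tails. The claims follow from $ab=|v|^2y^{1-\alpha}$ and $a/b=t^{1-\alpha}$. ∎

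From now on $N$ is large and $c/N\le\alpha_j\le C/N$. Let $R_0$ be the distance from $0$ to the boundary of the hull of $X$. Then $\partial P$ lies between the circles of radii $R_0$ and $R$. Put

$$\kappa=R/R_0,\qquad L(x,x')=\ln\frac{C\kappa R}{|x-x'|},$$

with $C$ a large absolute constant, so that $L\ge1$ on $\partial P$.

**Lemma 4.**

*(i) $\|\kappa\|_{5/4}<\infty$.*

*(ii) For $z,z'$ on the unit circle, $\ln(4/|z-z'|)\le2\kappa L(\Psi(z),\Psi(z'))$.*

*(iii) Let $n$ be the cyclic distance from $i$ to $j$. Then $L(x_j,v_i)$, and the average of $L(\cdot,v_i)$ over either leg at $v_j$, have $L^5$ norm at most $CN/(1+n)$.*

**Proof.** (i) If $R_0<\epsilon$, the path avoids one of the four quadrants $\{\pm\operatorname{Re}x>\epsilon,\ \pm\operatorname{Im}x>\epsilon\}$. The exit time from a wedge of angle $3\pi/2$ has finite moments of every order below $1/3$ (Spitzer, 1958). The first third and the reversed last third of $X$ have a bounded density with respect to two independent Brownian motions. Hence $\mathbb P(R_0<\epsilon)\le C\epsilon^{1.3}$. As $R$ has all moments, (i) follows.

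(ii) For $x\in\partial P$, convexity places $(1-t)x$ at a distance between $tR_0$ and $tR$ from $\partial P$. The hyperbolic density of $P$ is at most $2/\operatorname{dist}(\cdot,\partial P)$. So if $\Psi(z)=(1-t)x$, integration along the segment from $0$ gives $-\ln(1-|z|)\le-2\kappa\ln t$. By Koebe's quarter theorem,

$$|\Psi'(z)|\le4R(1-|z|)^{1/(2\kappa)-1}.$$

Integrating along two radii and a circular arc yields $|\Psi(z)-\Psi(z')|\le C\kappa R|z-z'|^{1/(2\kappa)}$, which implies (ii).

(iii) Arc length on $\partial P$ is at most $R^2/R_0$ times polar angle. Thus any two points $x,x'\in\partial P$ are joined by a boundary arc of length at most $2\kappa^2|x-x'|$.

Let $n\ge2$, and let $x$ lie on a leg at $v_j$. Put $n'=\min(n,\lceil cN\rceil)$ with $c$ small. One arc from $x$ to $v_i$ contains $x_{j+1}$ and $x_{j+n'}$, and the other contains $x_j$ and $x_{j-n'+1}$. In each pair, the angle between the two directions lies between $cn/N$ and $\pi/2$. The two points of a pair are therefore at least as far apart as the length of either leg of their wedge. Lemma 3 gives the bound, uniformly in $x$.

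Let $n\le1$. Each arc from $x_j$ to $v_i$ contains a leg adjacent to $x_j$. Also, the average of $-\ln|x-v_i|$ over a segment of length $a$ is at most $\ln(2e/a)$. Lemma 3 applies again. ∎

**Lemma 5.** *$\mathbb E|\ln M_j-\ln(a_jb_j)|\le C\ln N$.*

**Proof.** By Theorem 1 and Lemma 3, both logarithms have mean $-1/\alpha_j+O(1)$. It therefore suffices to bound the mean of the negative part of their difference.

The distance to $w_j$ is unimodal along the circle cut at $w_j$. Each $z_k$ other than $z_j,z_{j+1}$ is thus at least as far from $w_j$ as the nearer of $w_{k-1},w_k$. These bounds cancel every factor in the denominator of $r_j$ except the largest, which is at most $2$. Since $\sum_kr_k\le2$,

$$M_j\ge\tfrac14|w_j-z_j|\,|w_j-z_{j+1}|.\tag{A.5}$$

Let $\Theta=\phi_j-\psi_j$, the integral of $|(\Psi^{-1})'|$ over the leg $[x_j,v_j]$. Jensen's inequality, (A.2), Lemma 4(ii) and the Schwarz lemma bound $e^\ell\le R$ give

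$$\ln(a_j/\Theta)\le\ln R+2\kappa\sum_i\alpha_i\,\frac1{a_j}\int_{[x_j,v_j]}L(x,v_i)\,|dx|.$$

By Hölder's inequality and Lemma 4, the right-hand side has $L^1$ norm at most $C\ln N$.

Comparison with harmonic measure in the supporting half-plane shows that $\Theta\le4\arccos(1/\kappa)\le2\pi-4/\kappa$. Hence $|w_j-z_j|\ge c\Theta/\kappa$. The other leg is treated in the same way, and (A.5) completes the proof. ∎

We now prove the theorem in three parts. In the first two, $p$ is replaced by $V^{1/2}X$.

**Part I: the CLT for the bridge.** Take $N=2K$, $q_k=u_k'Vu_k$ and $e_k=V^{1/2}u_k/\sqrt{q_k}$. Then

$$\pi\alpha_k=\int_{k\delta}^{(k+1)\delta}\frac{d\vartheta}{u_\vartheta'Vu_\vartheta},\qquad\text{so}\qquad\frac1{\alpha_k}=\frac1{\alpha_{k+K}}=Kq_k+O(1).$$

Since $s_k=\sqrt{q_k}(h_k+h_{k+K})$, we have $D_k=D_k^++D_{k+K}^+$, where

$$\begin{aligned}D_k^+&=\sqrt{q_{k-1}}\langle e_{k-1},x_{k-1}-x_k\rangle+\sqrt{q_{k+1}}\langle e_{k+1},x_{k+1}-x_k\rangle\\&=\sqrt{q_{k-1}}\,b_{k-1}\sin\pi\alpha_{k-1}+\sqrt{q_{k+1}}\,a_k\sin\pi\alpha_k.\end{aligned}\tag{A.6}$$

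By Theorem 1, on an extended space we can write $M_j\propto G_je^{-E_j/\alpha_j}$. Here $E_j$ is standard exponential, $G_j$ is gamma with shape $1+\alpha_j$, and all these variables are independent. We take $(G,E)$ conditionally independent of $X$ given $M$.

Lemmas 3 and 5 show that $\ln a_j$ and $\ln b_j$ both equal $-E_j/(2\alpha_j)+O_{L^1}(\ln K)$. By (A.6),

$$\frac8K\ln\frac{\bar s}{D_k}=q_k\xi_k+O_{L^1}\Big(\frac{\ln K}K\Big),\qquad\xi_k=4\min(E_{k-1},E_k,E_{k-1+K},E_{k+K}).$$

For $K\ge3$ we have $K^{-1}\sum_kq_k(4u_ku_k'-I)=V$. Therefore

$$\sqrt K(\hat V-V)=K^{-1/2}\sum_{k=1}^Kq_k(4u_ku_k'-I)(\xi_k-1)+o_p(1).$$

The $\xi_k$ are standard exponential and cyclically 1-dependent, with

$$\mathbb E\xi_k\xi_{k+1}=4\int_0^\infty\!\!\int_0^\infty e^{-s-t-\max(s,t)}ds\,dt=\tfrac43.$$

For any continuous $\lambda$, the CLT for 1-dependent variables gives

$$S_K:=K^{-1/2}\sum_k\lambda(k\delta)(\xi_k-1)\xrightarrow{d}N\Big(0,\frac5{3\pi}\int_0^\pi\lambda^2\Big).$$

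This proves convergence in law to the limit in (2.2).

**Part II: asymptotic independence of the hull.** We show that

$$\mathbb E\big[(F-\mathbb EF)e^{iS_K}\big]\to0\tag{A.7}$$

for every integrable, dilation-invariant function $F$ of the hull. The argument is an approximate version of Basu's theorem on ancillary statistics.

Up to dilation, the hull is determined by the Taylor coefficients $\beta_n$ of $\log(\Psi'/\Psi'(0))$ for its own normalized Riemann map. We may thus take $F$ to be a bounded Lipschitz function of finitely many $\beta_n$.

For the polygon, these coefficients are $\beta_n(\alpha,\omega)=n^{-1}\sum_j\alpha_jw_j^{-n}$, with the rotation fixed by (A.2). For given $\theta_1$, they are Lipschitz in $\alpha$ for the $\ell^1$ norm, uniformly in $N$ and $\omega$. By Carathéodory's kernel theorem, they converge to those of the hull whenever $\max_j\alpha_j\to0$. So in (A.7) we may replace $F-\mathbb EF$ by

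$$f_K=F(\beta(\alpha,\omega))-\mathbb EF.$$

Fix $J$. For $b\le K/J$, let the block $E^b$ consist of $E_k$ and $E_{k+K}$ for $(b-1)J<k\le bJ$. For $\eta\in(-\frac14,\frac14)^{2J}$ with zero sum, put

$$\mathcal L_\eta(E^b)=\prod_i(1+\eta_i)e^{-\eta_iE_i^b}.$$

We claim that, whenever only $o(K)$ of the vectors $\eta^b$ are nonzero,

$$\mathbb E\Big[f_K\prod_b\mathcal L_{\eta^b}(E^b)\Big]\to0.\tag{A.8}$$

The product changes the rate of $E_j$ to $1+\eta_j$, where $\eta_j$ is the entry attached to $j$ (zero outside the blocks). Set $\alpha_j'=c_K\alpha_j(1+\eta_j)$, with $c_K$ chosen so that $\sum_j\alpha_j'=2$. Within a block the $\alpha_j$ differ by $O(K^{-2})$, so $c_K=1+O(1/K)$.

Now change the rates further to $\alpha_j'/\alpha_j$, and the gamma shapes to $1+\alpha_j'$. This moves $4K$ parameters by $O(1/K)$ each, at a cost of $O(1/K)$ in squared Hellinger distance. By both assertions of Theorem 1, $\omega$ then has its law under $\alpha'$. Under that law the mean of $F(\beta(\alpha',\omega))$ tends to $\mathbb EF$. Since $\|\alpha'-\alpha\|_{\ell^1}\to0$, (A.8) follows.

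Next, take finitely many vectors $\eta(n)$, continuous functions $\lambda_n\ge0$ and numbers $t_n\ge0$. Independently for each block, choose $\eta^b=\eta(n)$ with probability $K^{-1/2}t_n\lambda_n(bJ\delta)$, and $\eta^b=0$ otherwise. Averaging (A.8) gives $\mathbb E[f_K\Pi_K]\to0$, where

$$\Pi_K=\prod_b\Big\{1+K^{-1/2}\sum_nt_n\lambda_n(bJ\delta)\big(\mathcal L_{\eta(n)}(E^b)-1\big)\Big\}.$$

This sequence is bounded in $L^2$, and $\ln\Pi_K=t'Z_K-\text{const}+o_p(1)$, where

$$Z_{K,n}=K^{-1/2}\sum_b\lambda_n(bJ\delta)\big(\mathcal L_{\eta(n)}(E^b)-1\big)$$

is asymptotically Gaussian. Every subsequential limit $(f,Z)$ of $(f_K,Z_K)$ thus satisfies $\mathbb E[fe^{t'Z}]=0$ for $t\ge0$. By analyticity, this holds for all complex $t$.

By uniqueness of Laplace transforms, the $\mathcal L_\eta$ span a dense subspace of the square-integrable functions of $E^b$ that are invariant under a common shift of the coordinates. Hence, for every centered function $g$ of that kind and every continuous $\lambda$,

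$$\mathbb E\Big[f_K\exp\Big(iK^{-1/2}\sum_b\lambda(bJ\delta)g(E^b)\Big)\Big]\to0.$$

Take for $g$ the centered version of $\sum_{k=(b-1)J+2}^{bJ}(\xi_k-4\min_iE_i^b)$. In each block this omits one $\xi_k$ and subtracts a term of variance at most $4$. The resulting sum differs from $S_K$ by $O(J^{-1/2})+o(1)$ in $L^2$. Letting $J\to\infty$ proves (A.7).

**Part III: transfer to $p$.** We claim that the law of the hull of $V^{-1/2}(p-p_0)$ is absolutely continuous with respect to that of $X$. By localization, assume that $\mu$, $\varsigma$ and $1/\varsigma$ are bounded. By Girsanov's theorem, assume that $\mu=0$. Then $V^{-1/2}(p_t-p_0)=Z_{T(t)}$, where $Z$ is a planar Brownian motion and $T(t)=\int_0^t\varsigma_s^2ds$.

As $\varsigma$ has a left limit at $1$, the rescaled increments over $[1-\epsilon,1]$, divided by $\varsigma_{1-\epsilon}$, converge in law to Brownian motion. Paths that end in the interior of their hull form an open set of full Wiener measure. So $Z_{T(1)}$ is almost surely interior to the hull.

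The hull therefore equals that of $Z[0,t]$ for some rational $t$, and Lemma 1 proves the claim.

Since $\hat V$ is a dilation-invariant function of the hull, weighting by a bounded $\mathcal F$-measurable variable amounts to weighting the bridge by an integrable $F$ with the same mean. Part I and (A.7) now give stable convergence. ∎

### A.3 Proof of Theorem 3

Multiplying $\Sigma$ by a constant changes the law of the hull in the same way as changing the duration. Lemma 1 then gives equivalence.

If two matrices are not proportional, then some pair of corresponding $2\times2$ principal submatrices is not proportional either. For those two assets, Theorem 2 gives a subsequence of $\hat V$ with different almost sure limits under the two laws. ∎

### A.4 Proof of Theorem 4

After a linear change of coordinates, we may assume that $I\in\mathcal V$ and that the $N=2K$ directions satisfy $c/N\le\alpha_j\le C/N$. For a large constant $C_1$, put $\epsilon=C_1/\sqrt N$ and

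$$V_\vartheta=\exp\{\epsilon(A_1\cos\vartheta+A_2\sin\vartheta)\},\qquad A_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad A_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Apply $V^{1/2}$ to a path under $\nu$, and let $\mathbb Q_V$ be the law of its extremes restricted to $1\le\max_k|x_k|\le e^\pi$. By scaling, this is a probability measure. Under $\mathbb Q_I$, dilation-invariant quantities have the same law as for $X$.

Group the permutations in (A.1) into oriented cycles $\mathcal C$ through all indices. Up to a constant free of $V$, the density of $\mathbb Q_V$ is

$$\sum_{\mathcal C}T_V(\mathcal C)\prod_{(j,k)\in\mathcal C}H_V(j,k),$$

where

$$T_V(\mathcal C)=\sum_{(j,k)\in\mathcal C}|z_j-z_k|^2,\qquad H_V(j,k)=\frac1{|\Psi'(z_j)\Psi'(z_k)|\,|z_j-z_k|^2}.$$

Here $\Psi$ and the $z_k$ refer to the polygon $V^{-1/2}P$. We bound the two kinds of factors separately, and deduce that $\mathbb Q_I$ is contiguous to $\bar{\mathbb Q}=(2\pi)^{-1}\int_0^{2\pi}\mathbb Q_{V_\vartheta}d\vartheta$.

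**Part I: the factor $T_V$.** Mori's (1956) theorem states that a $q$-quasiconformal self-map $f$ of the disc with $f(0)=0$ satisfies $|f(z)-f(z')|\le16|z-z'|^{1/q}$. The configurations for $I$ and $V_\vartheta$ are related by such a map, with $q=e^\epsilon$. By convexity,

$$T_{V_\vartheta}(\mathcal C)\ge N\big(T_I(\mathcal C)/(256N)\big)^q.$$

Moreover, $T_I(\mathcal C)\ge|z_1-z_{K+1}|^2/N$, and $\ln|z_1-z_{K+1}|=O_p(1)$ by Lemma 4(ii). So with $\mathbb Q_I$-probability tending to one,

$$T_{V_\vartheta}(\mathcal C)\ge T_I(\mathcal C)/512\quad\text{for all }\mathcal C\text{ and }\vartheta.\tag{A.9}$$

**Part II: the factors $H_V$.** Let $U_j=\sqrt\kappa\,N^{-1}\sum_iL(x_j,v_i)^{1/2}\ge1$. Lemma 4 and the inequalities of Hölder and Minkowski give $\mathbb EU_j^2\le C$. We prove the deterministic bound

$$\frac1{2\pi}\int_0^{2\pi}\ln\frac{H_{V_\vartheta}(j,k)}{H_I(j,k)}\,d\vartheta\ge-C\epsilon^2(U_j^2+U_k^2).\tag{A.10}$$

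Let $\varphi$ on $\partial P$ rise linearly from $0$ to $1$ on a segment of length $\eta$ around $x_j$, fall back on such a segment around $x_k$, and be constant elsewhere. Define

$$\mathcal E(V)=\min\Big\{\int_P\langle\nabla f,V\nabla f\rangle:\ f=\varphi\text{ on }\partial P\Big\}.$$

Transport $\varphi$ to the unit circle through $V^{-1/2}P$. Fourier expansion gives $\pi\mathcal E(V)=-\iint\ln|\zeta-\zeta'|\,d\varphi(\zeta)\,d\varphi(\zeta')$. Hence, as $\eta\to0$,

$$\pi\mathcal E(V)+2\ln\eta-3\to-\ln H_V(j,k)-\ln|V^{-1/2}t_j|-\ln|V^{-1/2}t_k|,\tag{A.11}$$

locally uniformly in $V$, where $t_j,t_k$ are the unit tangents of $\partial P$.

The shapes form a hyperbolic plane on which linear changes of coordinates act isometrically. The $V_\vartheta$ form the circle of radius $\epsilon$ about $I$. The last two terms in (A.11) have bounded Laplacian near $I$. By Green's formula, (A.10) follows once we show that

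$$\Delta\mathcal E\le C(U_j^2+U_k^2)$$

within distance $1$ of $I$, for small $\eta$. Passing from $P$ to $V^{-1/2}P$ changes $\alpha_i$, $\kappa$ and $L$ by bounded factors, so it suffices to argue at $V=I$.

Let $f$ be the minimizer at $I$, and let $\Pi$ be the $L^2$ projection onto $\nabla H_0^1(P)$. Expanding the minimum to second order gives, for $i=1,2$,

$$\frac{d^2}{ds^2}\mathcal E(e^{sA_i})\Big|_{s=0}=\|\nabla f\|^2-2\|\Pi A_i\nabla f\|^2.$$

Now $A_2$ is $A_1$ followed by a right-angle rotation. The space $L^2(P;\mathbb R^2)$ is the orthogonal sum of $\nabla H_0^1(P)$, its rotation, and the antiholomorphic fields. If $\Pi_0$ projects onto the last summand, then

$$\Delta\mathcal E(I)=2\|\Pi_0A_1\nabla f\|^2.$$

In the disc, $\partial_z(f\circ\Psi)=(2\pi i)^{-1}\int(\zeta-z)^{-1}d\varphi(\zeta)$. Put $\chi=\overline{\Psi'}/\Psi'$. By duality and a change of variables,

$$\|\Pi_0A_1\nabla f\|\le\frac1\pi\int\sup_g\left|\int_{|z|<1}\frac{g(z)\chi(z)}{\zeta-z}\,d^2z\right||d\varphi(\zeta)|,$$

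where $g$ runs over polynomials with unit $L^2$ norm on the disc.

If $\chi(z)$ is replaced by the constant $\chi(\zeta)$, the inner integral has modulus $\pi|g(0)|\le\sqrt\pi$. For the difference, (A.2) gives

$$|\chi(z)-\chi(\zeta)|\le C\sum_i\alpha_i\min\big(1,|z-\zeta|/|w_i-\zeta|\big).$$

By the Cauchy–Schwarz inequality, the supremum is at most $C\sum_i\alpha_i\{\ln(4/|w_i-\zeta|)\}^{1/2}$. For small $\eta$, Lemma 4(ii) bounds this by $C(U_j+U_k)$. This proves (A.10).

**Part III: conclusion.** Apply Jensen's inequality to each cycle, and use (A.9) and (A.10). With $\mathbb Q_I$-probability tending to one,

$$\frac{d\bar{\mathbb Q}}{d\mathbb Q_I}\ge\frac1{512}\exp\Big(-C\epsilon^2\sum_jU_j^2\Big).$$

The exponent is $O_p(1)$, so $\mathbb Q_I$ is contiguous to $\bar{\mathbb Q}$.

Suppose the supremum in the theorem tends to zero along a subsequence, for some estimators $\tilde V$. For $V$ near $I$, the hull laws underlying $\mathbb Q_V$, before multiplication by $V^{1/2}$, are dominated by one finite measure. This is the hull law under $\nu$ restricted to paths of radius between $c$ and $C$. By Lemma 1, it is absolutely continuous with respect to the Brownian hull law.

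The error probabilities therefore also tend to zero uniformly under $\mathbb Q_V$. For $C_1$ large enough, the event $\{\sqrt K\|\tilde V-I\|\le C_0\}$ then has $\mathbb Q_I$-probability tending to one and $\bar{\mathbb Q}$-probability tending to zero. This contradicts contiguity. ∎

### A.5 Proof of Theorem 5

Let $s_k^0$, $D_k^0$ and $\hat V^0$ be computed from the continuous path $\Delta^{-1/2}\sigma_t(W_{t+s\Delta}-W_t)$, $0\le s\le1$. Conditionally on $\mathcal F_t$, Theorem 2 applies to $\hat V^0$. By (A.6), Lemma 3 and a union bound, transferred from the bridge by Lemma 1,

$$\max_k\ln(1/D_k^0)=O_p(K\ln K).$$

Doob's inequality and the Brownian modulus of continuity give

$$\max_k|\Delta^{-1/2}s_k-s_k^0|=O_p\big(\Delta^{\min(\gamma,1/2)}+m^{-1/3}\big).$$

Under the growth condition, it follows that $\Delta^{-1/2}D_k/D_k^0\to1$ in probability, uniformly in $k$. The same holds for $\bar s$. Hence $\hat V-\hat V^0=o_p(1/K)$. ∎

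## References

- Anderson, G. W. (1991). A short proof of Selberg's generalized beta formula. *Forum Mathematicum* 3.
- Bannouh, K., van Dijk, D. and Martens, M. (2009). Range-based covariance estimation using high-frequency data: the realized co-range. *Journal of Financial Econometrics* 7.
- Baxter, G. (1961). A combinatorial lemma for complex numbers. *Annals of Mathematical Statistics* 32.
- Brandt, M. W. and Diebold, F. X. (2006). A no-arbitrage approach to range-based estimation of return covariances and correlations. *Journal of Business* 79.
- Brunetti, C. and Lildholdt, P. (2001). Range-based covariance estimation with a view to foreign exchange rates. Working Paper 2001-18, University of Aarhus.
- Christensen, K. and Podolskij, M. (2007). Realized range-based estimation of integrated variance. *Journal of Econometrics* 141; arXiv:2601.20463.
- Cranston, M., Hsu, P. and March, P. (1989). Smoothness of the convex hull of planar Brownian motion. *Annals of Probability* 17.
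- Feller, W. (1951). The asymptotic distribution of the range of sums of independent random variables. *Annals of Mathematical Statistics* 22.
- Forrester, P. J. and Rains, E. M. (2006). Jacobians and rank 1 perturbations relating to unitary Hessenberg matrices. *International Mathematics Research Notices*.
- Friedrich, R. and Werner, W. (2003). Conformal restriction, highest-weight representations and SLE. *Communications in Mathematical Physics* 243.
- Goldman, A. (1996). Le spectre de certaines mosaïques poissoniennes du plan et l'enveloppe convexe du pont brownien. *Probability Theory and Related Fields* 105.
- Lawler, G. F. and Werner, W. (2004). The Brownian loop soup. *Probability Theory and Related Fields* 128.
- Majumdar, S. N., Comtet, A. and Randon-Furling, J. (2010). Random convex hulls and extreme value statistics. *Journal of Statistical Physics* 138.
- Mori, A. (1956). On an absolute constant in the theory of quasi-conformal mappings. *Journal of the Mathematical Society of Japan* 8.
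- Parkinson, M. (1980). The extreme value method for estimating the variance of the rate of return. *Journal of Business* 53.
- Rogers, L. C. G. and Zhou, F. (2008). Estimating correlation from high, low, opening and closing prices. *Annals of Applied Probability* 18.
- Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. *Transactions of the American Mathematical Society* 87.
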